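# Causal Effects under Hidden Confounding: Identification and Honest Inference in a Two-Shock Model of Treatment Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression with machine-learned controls relies on the assumption that no confounder is omitted. We show that a model of the treatment's variance can replace this assumption. The treatment is driven by two light-tailed shocks, independent of the covariates, one of which has a covariate-dependent scale. Covariates and unobservables shift the dose-response curve additively, through polynomials in the dose with unrestricted coefficient functions. There is no instrument. When the treatment's conditional mean and variance have a joint density, we prove three results. First, under an explicit nondegeneracy condition on the shocks, effects are identified even if both shocks are confounded. Second, if the scaled shock is exogenous and the other has infinite support, effects are identified for every such outcome model if and only if the treatment is not conditionally normal. Third, in that non-normal case, with a polynomial response of known degree, finitely many constructed controls remove the bias. Under boundedness conditions and $o(n^{-1/4})$ nuisance errors, they give a root-$n$ estimate and honest confidence intervals.

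**Key Words:** average causal effect, unmeasured confounding, heteroskedasticity, selection on gains, characterization of the normal distribution

## 1 Introduction

A regression coefficient can miss the average causal effect for three reasons. The controls may be misspecified, the observations may be weighted by the variance of their treatment, or a confounder may be missing. Machine learning addresses the first problem (Chernozhukov et al., 2018). To address the second, described by Aronow and Samii (2016), Ratkovic (2019) proposes the Partial Linear Causal Effect (PLCE) model. In our notation it reads

$$Y=f_0(X)+f_1(X)T+\epsilon,\qquad T=g(X)+s(X)Z+V. \tag{1}$$

The effect $f_1$ varies freely with the covariates, and the treatment receives two shocks, only one of which is heteroskedastic. Ratkovic assumes $\mathbb E(\epsilon\mid T,X)=0$ and regards the third problem as beyond statistical repair.

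We show that the treatment equation in (1) can repair it. We strengthen the PLCE moment conditions on the shocks to independence from $X$. In exchange, we let the outcome depend on the shocks through unknown functions. Units may select their dose according to their baseline outcome and also according to their own response. When the treatment has full support, the common dose-response curve may be any continuous function.

Proposition 1 gives identification with no exogenous variation in the treatment at all. Proposition 2 gives an exact answer when $Z$ is exogenous: given enough variation across covariate strata, identification fails only for a conditionally normal treatment. Its proof rests on a characterization of the normal law, Proposition 3. Propositions 4 and 5 turn the polynomial case into a regression with finitely many constructed controls, a standard error, and an honest confidence interval.

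## 2 Identification Principles

The argument uses three principles. The first is *invariance*. The unobservables have the same law in every covariate stratum, but each stratum mixes them into the treatment differently, through the residual $A_s=V+sZ$.

The second is that *confounding is polynomial in the scale*. If a mean-zero term $h(V,Z)$ enters the outcome, then $\mathbb E(hA_s^k)$ is a polynomial in $s$ of degree at most $k$, whatever $h$ is. This observation is familiar from random coefficient regression (Beran and Hall, 1992).

The third is that *a spurious effect has poles*. To pass for a linear causal effect, $h$ must imitate the slope $\mathbb E(hA_s)/\mathbb E(A_s^2)$. This is a linear function of $s$ divided by a quadratic, so if it is nonzero it has a pole at a complex value of $s$. The same slope must also match every higher moment:

$$\mathbb E(hA_s^k)=\frac{\mathbb E(hA_s)}{\mathbb E(A_s^2)}\,\mathbb E(A_s^{k+1}).$$

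The left side has no poles. Every moment of $A_s$ must therefore vanish at the same complex point, which happens only for special laws of the shocks.

## 3 Overview and Existing Work

Write $Y(t)$ for the potential outcome, $\mu(t,x)=\mathbb E\{Y(t)\mid X=x\}$, and $\sigma^2(x)=\operatorname{Var}(T\mid X=x)$. We seek $\mu$, and with it Ratkovic's average causal effect

$$\theta=\mathbb E\left[\frac{\operatorname{Cov}\{\mu(T,X),T\mid X\}}{\sigma^2(X)}\right].$$

In model (1), $\theta=\mathbb Ef_1(X)$. Without confounding, $\theta$ equals $\theta_0=\mathbb E\{\operatorname{Cov}(Y,T\mid X)/\sigma^2(X)\}$, which can be estimated efficiently (Graham and Pinto, 2018; Hines, Diaz-Ordaz and Vansteelandt, 2024). Non-normal treatment noise is known to improve rates in unconfounded models (Jin, Mackey and Syrgkanis, 2025). Under confounding, existing methods face two risks.

### 3.1 Risk 1: Effects That Move with the Variance

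Identification through heteroskedasticity is the closest earlier work (Rigobon, 2003; Klein and Vella, 2010; Lewbel, 2012; Tchetgen Tchetgen, Sun and Walter, 2021). We take from it the idea of holding the confounding fixed while the treatment's variance changes. Higher moments identify constant coefficients as well (Lewbel, Schennach and Zhang, 2024). Kivva et al. (2025) and Zou, Li and Lin (2026) develop these ideas for multiple environments and for causal graphs.

These methods treat the effect as stable across the strata being compared. To see why that matters, suppose that $\operatorname{Cov}(\epsilon,T\mid X)$ is constant in (1). The constructed instrument $(\sigma^2-\mathbb E\sigma^2)(T-g)$ then estimates

$$\operatorname{Cov}(\sigma^2,f_1\sigma^2)/\operatorname{Var}(\sigma^2).$$

If $f_1=\sigma^{-4}$, this is negative although every effect is positive. Covariation between effects and variances is the very situation that the PLCE model was built for.

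### 3.2 Risk 2: Selection on Gains

When units choose a dose according to their own response, the standard remedy is an excluded instrument together with a scalar first-stage unobservable (Florens et al., 2008; Masten and Torgovitsky, 2016). We borrow from Florens et al. the model of an arbitrary common curve with polynomial unit-level deviations. With two first-stage unobservables, identification can fail even when an instrument is available (Hoderlein, Holzmann and Meister, 2017).

We know of no earlier identification result that allows selection on gains and lets every covariate modify both the level and the effect without restriction.

## 4 A Model for Causal Effects with Hidden Confounding

The covariates are Euclidean and all functions are Borel.

**Assumption 1 (Assignment)** $T=g(X)+s(X)Z+V$ with $s\ge0$. The pair $(V,Z)$ is independent of $X$ and has mean zero, $\operatorname{Var}Z=1$, and $\mathbb Ee^{c|V|+c|Z|}<\infty$ for some $c>0$.

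**Assumption 2 (Outcome)** $Y=Y(T)$ and $\mathbb E(Y^2\mid X)<\infty$. For some finite $d\geq1$, almost surely and for all $t$,

$$\mathbb E\{Y(t)\mid X,V,Z\}=m(t)+\sum_{j=0}^d\{f_j(X)+h_j(V,Z)\}\,t^j .$$

The $f_j$ are arbitrary, and the $h_j$ have mean zero and finite variance. If $T$ given $X$ has support $\mathbb R$ almost surely, $m$ is any continuous function. Otherwise $m=0$.

**Assumption 3 (Variation)** The pair $(g(X),\sigma^2(X))$ has a density on $\mathbb R^2$.

The term $h_0$ is ordinary confounding, and $h_1,\dots,h_d$ are selection on gains. They may summarize any number of hidden variables. Only the mean of the outcome is restricted. Writing $f(t,x)=\sum_jf_j(x)t^j$, we have $\mu=m+f$.

A *structure* is a joint law of $(X,V,Z,Y(\cdot))$ together with $g$ and $s$. We call a law of $(T,X)$ *identifying* for a class of structures if the following holds: any two members that generate it, and that have the same law of $(Y,T,X)$, have the same function $\mu(\cdot,X)$ almost surely. The two may differ in $d$, in $s$, and in the law of the shocks.

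### 4.1 Both Shocks Confounded

For complex $s$, let $M_s(\omega)=\mathbb Ee^{\omega(V+sZ)}$, defined for $\omega$ near zero. An exponential polynomial is a finite sum of terms $c\,\omega^ke^{a\omega}$ with complex $a$ and $c$.

**Proposition 1 (Identification without Exogenous Variation)** *Let the law of $(T,X)$ satisfy Assumptions 1 and 3. Suppose that $Z$ has infinite support and that $M_s$ is not an exponential polynomial for any $s\in\mathbb C$. Then this law is identifying for the class of all structures satisfying Assumptions 1 and 2.*

**Proof:** See Appendix B.

The shocks need not be independent of each other. For a simple example, let them be independent and each normal, gamma, Laplace or logistic, but not both normal. None of these generating functions has a zero, and all but the normal have a singularity. So $M_s$ is not entire when $s\neq0$, and $M_0$ is not an exponential polynomial because $V$ has infinite support.

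### 4.2 One Exogenous Shock

**Assumption 4 (One Exogenous Shock)** $Z$ is independent of $V$, the $h_j$ depend on $V$ alone, and $V$ has infinite support.

The shock $Z$ remains unobserved, with unknown law. It may be discrete.

**Proposition 2 (Exact Condition for Identification)** *Consider the class of structures satisfying Assumptions 1, 2 and 4, and a law of $(T,X)$ generated by one of them, in any of these settings:*

*(a) Assumption 3 holds.*

*(b) The class is restricted to $m=0$ and $h_1=\dots=h_d=0$, and $\sigma^2(X)$ has infinite support.*

*(c) The class is restricted to $m=0$, $d=1$ and $h_1=0$, and the support of $\sigma^2(X)$ has at least three points.*

*The law is identifying if and only if $T$ given $X$ is not almost surely normal. In the normal case, for every real $c$ there are two structures with the same observed law, one with $\theta=0$ and one with $\theta=c$.*

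**Proof:** See Appendix D.

Setting (c) is model (1) with a confounded error. The conditions on variation and normality concern only the observed law of $(T,X)$.

Settings (a) and (b) require us to show that confounding cannot imitate a polynomial effect of any degree. That is the content of the next result.

**Proposition 3 (A Characterization of the Normal Law)** *Let $V$ and $Z$ be independent, with moment generating functions finite near zero. Let $V$ have infinite support, let $Z$ be nondegenerate, and let $h(V)$ have finite positive variance. If, for infinitely many real $s$, $\mathbb E\{h(V)\mid V+sZ\}$ is a polynomial of degree at most $d$ in $V+sZ$, then $V$ and $Z$ are normal.*

**Proof:** See Appendix C.

The related characterizations that we know take $h(V)=V$. They assume either a linear regression (Fix, 1949; Akyol, Viswanatha and Rose, 2012) or a normal $Z$ (Alghamdi and Calmon, 2021).

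## 5 Estimation

In this section Assumptions 1, 2 and 4 hold, $m=0$, $d$ is known, and $g$, $s$ and the $f_j$ are bounded. Set $q=d$ if selection on gains is allowed, and $q=0$ if $h_1=\dots=h_d=0$.

### 5.1 The Infeasible Estimator

For a polynomial $\psi$, with superscripts in parentheses denoting derivatives, define

$$\mathcal D_{jr}\psi=t^j\psi^{(r)}-(-1)^r(t^j)^{(r)}\psi .$$

Fix $L>d$ and let $\pi(t)=(1,t,\dots,t^L)^\top$. Put $H(x)=\mathbb E\{\pi(T)\pi(T)^\top\mid x\}$ and $y(x)=\mathbb E\{\pi(T)Y\mid x\}$. Let $C(x)$ have columns $\mathbb E\{\mathcal D_{jr}\pi(T)\mid x\}$ for $0\le j\le q$ and $1\le r\le L$. Our control vector is

$$U=C(X)^\top H(X)^{-1}\pi(T).$$

It is built from the treatment and its conditional moments alone.

We partial out $1,T,\dots,T^d$ within strata, following Robinson (1988). Let $H_d$ be the leading $(d+1)\times(d+1)$ block of $H$, and set

$$\Omega=H^{-1}-\operatorname{diag}(H_d^{-1},0),\qquad b=(-g,1,0,\dots,0)^\top/\sigma^2,$$

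$$\theta_0=\mathbb E(b^\top y),\quad B=\mathbb E(C^\top b),\quad G=\mathbb E(C^\top\Omega C),\quad J=\mathbb E(C^\top\Omega y).$$

**Proposition 4 (Finitely Many Controls Suffice)** *Under the conditions of this section:*

*(i) There is a constant vector $\lambda$ such that*

$$Y=f(T,X)+U^\top\lambda+e,\qquad \mathbb E\{e\,\pi(T)\mid X\}=0.$$

*If $G$ is nonsingular, then $\theta=\theta_0-B^\top G^{-1}J$.*

*(ii) Take $q=d$ in setting (a) of Proposition 2, and $q=0$ in settings (b) and (c). If $T$ given $X$ is not almost surely normal, then $G$ is nonsingular for all $L\ge L_0$. The finite number $L_0$ depends only on $d$, $q$ and the law of $(T,X)$.*

**Proof:** See Appendix D.

### 5.2 The Feasible Estimator

Let $W=(T,\dots,T^{2L},Y,YT,\dots,YT^L)$ and $\eta(x)=\mathbb E(W\mid X=x)$. The vector $\xi=(\theta_0,B,G,J)$ equals $\mathbb EF(\eta(X))$ for a known rational function $F$, which is smooth wherever $H$ is positive definite.

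We use an orthogonal correction with cross-fitting (Chernozhukov et al., 2018). Split the sample into a fixed number of equal folds, and let $\widehat\eta_i$ be the fit at $X_i$ learned outside the fold containing $i$. Define

$$\widehat\zeta_i=F(\widehat\eta_i)+\nabla F(\widehat\eta_i)(W_i-\widehat\eta_i),\qquad \widehat\xi=\frac1n\sum_i\widehat\zeta_i,\qquad\widehat\theta=\Theta(\widehat\xi),$$

where $\Theta(\xi)=\theta_0-B^\top G^{-1}J$. Let $\widehat\sigma_\theta$ be the sample standard deviation of $\nabla\Theta(\widehat\xi)^\top\widehat\zeta_i$.

**Assumption 5 (Estimation Error)** The observations are i.i.d. The true and fitted values of $\eta$ lie in a fixed compact convex set on which $H$ is positive definite. For a fixed $K$, $\mathbb E(|W|^4\mid X)\le K$ and $\operatorname{Var}(Y\mid T,X)\ge1/K$. Finally, $\mathbb E|\widehat\eta_i-\eta(X_i)|^2\le r_n^2$ with $r_n=o(n^{-1/4})$.

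The function $\eta$ is a fixed polynomial in $(g,s,f_0,\dots,f_d)$, so it inherits their smoothness.

Let $\delta_n=\sqrt n\,r_n^2+n^{-1/4}$, and choose $\varepsilon_n\to0$ with $\delta_n/\varepsilon_n^3\to0$. If the smallest eigenvalue of $\widehat G$ is at least $\varepsilon_n$, report $I_n=\widehat\theta\pm z_{1-\alpha/2}\widehat\sigma_\theta/\sqrt n$. Otherwise report $I_n=\mathbb R$.

**Proposition 5 (Estimation and Honest Inference)** *Fix $d$, $q$ and $L$. Over all structures and learners satisfying the conditions of this section and Assumption 5,*

$$\liminf_{n\to\infty}\ \inf\ \Pr(\theta\in I_n)\ge1-\alpha .$$

*For a fixed structure with $G$ nonsingular, $\sqrt n(\widehat\theta-\theta)\rightsquigarrow\mathcal N(0,\sigma_\theta^2)$ with $0<\sigma_\theta<\infty$. In that case $\widehat\sigma_\theta$ is consistent, and $I_n$ is the Wald interval with probability tending to one.*

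**Proof:** See Appendix E.

The interval is therefore honest in the sense of Li (1989), over a class that includes normal and homoskedastic treatments.

## 6 Scope

### 6.1 Conditions That Cannot Be Dropped

In each example below $\mu=0$, but $\mathbb E(Y\mid T,X)$ is linear in $T$ with a nonzero slope. By the construction in Appendix D.2, the data also admit an unconfounded explanation.

1. *Elliptical shocks.* If $(V,Z)$ is elliptical and $Y(t)=V$, the regression is linear. Proposition 1 thus needs some condition on the shocks.
2. *Two variances.* If $s\in\{0,1\}$, $V$ and $Z$ are i.i.d., and $Y(t)=V$, the slope is $1$ or $1/2$. Setting (c) thus needs three points.
3. *A mean tied to the variance.* Let $V$ be standard normal, let $Z+1$ be an independent standard exponential, and let $g=s+1/s$. Given $(T,X)$, $V$ is $\mathcal N(1/s,1)$ truncated above at $T-1/s$. Integration by parts gives $\mathbb E\{(V-1/s)(T-1/s-V)\mid T,X\}=-1$. Hence $Y(t)=Vt+1-V^2$ has regression $(T-1/s)/s$. With selection on gains, variation in $\sigma^2$ alone is not enough.

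### 6.2 Problems That Remain

The results depend on the independence of the shocks from $X$ and on the additive form of Assumption 2. Some limit on interactions between $t$ and $x$ is unavoidable, since otherwise every observed law has an unconfounded explanation. Binary treatments are not covered.

We prove identification, but no rate, when $Z$ is confounded or $m$ is not a polynomial. We do not claim that $\widehat\theta$ is efficient, and we give no uniform bound on $L_0$. The estimator may be imprecise when the treatment is nearly normal, and we have not studied its finite-sample behavior.

## 7 An Illustration

Take model (1) under Assumption 4, so that $d=1$ and $q=0$, and let $L=2$. Write $A=T-g(X)$ and $\rho(X)=\mathbb E(A^3\mid X)/\sigma^2(X)$. Proposition 4(i) gives constants $\lambda_1,\lambda_2$ with

$$\operatorname{Cov}(Y,A\mid X)=f_1\sigma^2+\lambda_1,\qquad\operatorname{Cov}(Y,A^2\mid X)=f_1\sigma^2\rho+2\lambda_2 .$$

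Eliminating the unknown effect leaves

$$\operatorname{Cov}(Y,A^2\mid X)-\rho(X)\operatorname{Cov}(Y,A\mid X)=2\lambda_2-\lambda_1\rho(X).$$

If $\rho$ varies, regressing the left side on $\rho$ recovers the confounding covariance $\lambda_1$. Then $\theta=\theta_0-\lambda_1\mathbb E\{1/\sigma^2(X)\}$. For example, $\rho$ varies whenever $V$ is skewed, $Z$ is symmetric, and the treatment is heteroskedastic.

## 8 Conclusion

The two-shock assignment model was introduced to correct how a regression weights its observations. Once its shocks are independent of the covariates, it can also separate causal effects from confounding, even when effects vary with the covariates and with the confounders. With one exogenous shock and enough variation across strata, the only obstruction within our outcome model is a normal treatment. Efficiency bounds, and rates of estimation when both shocks are confounded, remain open.

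## A Background and Preliminaries

### A.1 Classical Results

We use four classical theorems. For the first two see Lukacs (1970), and for the last see Erdős (1934).

- *Cramér.* If a sum of two independent nondegenerate variables is normal, both are normal.
- *Marcinkiewicz.* If a characteristic function is the exponential of a polynomial, the polynomial has degree at most two.
- *Hadamard.* An entire function of order at most two with finitely many zeros is a polynomial times the exponential of a polynomial of degree at most two.
- *Sylvester.* A product of $r$ consecutive integers, each greater than $r$, has a prime factor greater than $r$.

Write $D=d/d\omega$ and $\mathcal S_s=\operatorname{span}(M_s,DM_s,\dots,D^dM_s)$. These $d+1$ series are linearly independent if $M_s$ is not an exponential polynomial. They are also independent if $s$ is real and $A_s$ has infinite support, because the moment matrix $(\mathbb EA_s^{i+k})_{i,k\le d}$ is then positive definite.

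### A.2 Continuation

Suppose the spanning series are independent throughout a parameter range. A formal series then lies in $\mathcal S_s$ exactly when all minors of order $d+2$ vanish in the array of coefficients of the $d+2$ series.

In our applications these coefficients are polynomials, or Laurent polynomials, in the parameters. Thus membership on a set that is not contained in the zero set of a nonzero polynomial implies membership throughout the range. By Cramer's rule, the coordinates in $\mathcal S_s$ are rational functions with no poles in the range. If the series is a polynomial in $g$ and lies in $\mathcal S_s$ for all $g$, so does each of its coefficients in $g$. We call this argument *continuation*.

### A.3 Removing the Common Curve

Consider two structures satisfying Assumptions 1 and 2 with the same observed law. Mark the second with tildes, write $\Delta$ for differences, and let $d$ be the larger degree. They share $g$ and $\sigma^2$. Put $u=s+\operatorname{Cov}(V,Z)$ and define $\widetilde u$ likewise. Each of $u^2$ and $\widetilde u^2$ differs from $\sigma^2$ by a constant, so for some constant $c$,

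$$u^2-\widetilde u^2=c. \tag{2}$$

**Lemma 1** *Under Assumption 3, $\Delta m$ is a polynomial.*

**Proof.** We may assume that $T$ given $X$ has support $\mathbb R$. Let

$$k_j(a)=\mathbb E(h_j\mid A_s=a)-\mathbb E(\widetilde h_j\mid\widetilde A_{\widetilde s}=a),$$

which depends on $x$ only through $(s,\widetilde s)$. Equality of the two regressions gives, for $x$ in a Borel set of probability one and for almost every $a$ under the law of $A_s$,

$$\Delta m(g+a)+\Delta f(g+a,x)+\sum_{j\le d}(g+a)^jk_j(a)=0. \tag{3}$$

Divide this set into four pieces by the signs of $u$ and $\widetilde u$. On each piece, $\sigma^2$ determines $(s,\widetilde s)$. Some piece has positive probability. Its image under $(g,\sigma^2)$ is an analytic set, hence measurable, and has positive Lebesgue measure by Assumption 3. By Fubini's theorem, a single pair $(s,\widetilde s)$ occurs with a set of values of $g$ of positive measure. By continuity of translation in $L^1$, this set contains a progression $g_0,g_0+\delta,\dots,g_0+(d+1)\delta$ for every sufficiently small $\delta>0$.

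Take the $(d+1)$st difference of (3) along this progression. The last sum vanishes, so the $(d+1)$st difference of $\Delta m$ with step $\delta$ is a polynomial of degree at most $d$. This holds everywhere, by continuity and full support. The $(2d+2)$nd difference of $\Delta m$ is therefore zero for all small $\delta$. Every mollification of $\Delta m$ is then a polynomial of degree at most $2d+1$, and so is $\Delta m$. ∎

Subtracting $\widetilde m(t)$ from the potential outcomes of both structures, and enlarging $d$, reduces Propositions 1 and 2(a) to the case $m=\widetilde m=0$.

## B Proof of Proposition 1

Let the first structure have the shocks described in the proposition.

We first parametrize (2). If $c\ne0$, put $w=u+\widetilde u$, so that

$$u=(w+c/w)/2,\qquad\widetilde u=(w-c/w)/2,$$

and let $\mathcal W=\mathbb C\setminus\{0\}$. If $c=0$, treat separately each of the events $\widetilde u=u$ and $\widetilde u=-u$ that has positive probability, with $w=u$ and $\mathcal W=\mathbb C$. In every case $s$ and $\widetilde s$ are Laurent polynomials in $w$, holomorphic on $\mathcal W$. As $w$ leaves every compact subset of $\mathcal W$, $|s|\to\infty$ and $\widetilde s/s$ stays bounded.

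Define

$$R_{jk}(w)=\mathbb E\{h_j(V+sZ)^k\}-\mathbb E\{\widetilde h_j(\widetilde V+\widetilde s\widetilde Z)^k\}.$$

Then $R_{j0}=0$, and $R_{jk}=O(|s|^k)$ as $|s|\to\infty$. Computing $\mathbb E\{Y(T-g)^k\mid x\}$ in both structures gives, almost surely and for all $k\geq0$,

$$\sum_{j=0}^d\sum_{i=0}^j\binom ji g^{j-i}R_{j,i+k}(w)=-\mathbb E\{\Delta f(g+A_s,x)A_s^k\}. \tag{4}$$

The exponential generating series in $k$ of the right side lies in $\mathcal S_s$.

The observed values of $(g,w)$ are not confined to the zero set of a nonzero polynomial. Such a set has Lebesgue measure zero, as does its image under the smooth map to $(g,\sigma^2)$, and this would contradict Assumption 3. By hypothesis, the series spanning $\mathcal S_s$ are independent at every complex $s$. Continuation, applied to the coefficient of $g^d$ in (4), therefore yields functions $p_i$, holomorphic on all of $\mathcal W$, with

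$$R_{dk}(w)=\sum_{i=0}^dp_i(w)\,\mathbb EA_s^{i+k},\qquad k\ge0 .$$

Divide the equations for $k=0,\dots,d$ by $s^k$:

$$\frac{R_{dk}}{s^k}=\sum_{i=0}^d(p_is^i)\,\mathbb E(Z+V/s)^{i+k}.$$

As $|s|\to\infty$, the left side is bounded and the matrix tends to the nonsingular moment matrix of $Z$. Hence $p_is^i$ is bounded. For $i\ge1$, $p_i$ thus tends to zero at every end of $\mathcal W$, and the maximum principle gives $p_i=0$. The equation for $k=0$ then gives $p_0=R_{d0}=0$. So $R_{dk}=0$ for every $k$.

The coefficient of $g^{d-1}$ in (4) is now $R_{d-1,k}$, and the same argument applies. Descending in $j$, every $R_{jk}$ vanishes. Equation (4) and linear independence give $\Delta f(\cdot,X)=0$ almost surely. ∎

## C Proof of Proposition 3

We may center both variables and take $\operatorname{Var}Z=1$. With $\Gamma(\omega)=\mathbb E\{h(V)e^{\omega V}\}/M_0(\omega)$, independence gives $\mathbb E\{h(V)e^{\omega A_s}\}=\Gamma M_s$. The series $\Gamma$ is nonconstant because $h(V)$ is. The proposition thus follows from a stronger statement, which we need again in Appendix D.

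**Lemma 2** *Let $V$ and $Z$ be as in Proposition 3, and let $\Gamma$ be a nonconstant real formal power series. If $\Gamma M_s\in\mathcal S_s$ for infinitely many real $s$, then $V$ and $Z$ are normal.*

### C.1 Extending to Every Scale

Each $A_s$ with real $s$ has infinite support. By continuation, $\Gamma M_s=P_s(D)M_s$ for every real $s$. Here $P_s$ is a polynomial of degree at most $d$ whose coefficients are rational in $s$ with no real poles. No $P_s$ is constant, since $\Gamma$ is not.

Now let $h$ denote the polynomial $P_0$, of degree $\nu\ge1$. Then $\Gamma M_0=\mathbb E\{h(V)e^{\omega V}\}$, so $\mathbb E\{P_s(A_s)e^{\omega A_s}\}=\mathbb E\{h(V)e^{\omega A_s}\}$ near zero. By uniqueness of Laplace transforms,

$$P_s(A_s)=\mathbb E\{h(V)\mid A_s\}\quad\text{for all real }s. \tag{5}$$

### C.2 Expanding at Zero Scale

Let $p$ be the law of $V$, viewed as a distribution in $t$. Multiply (5) by a smooth compactly supported function of $A_s$, take expectations, and compare Taylor coefficients at $s=0$. As formal series in $s$,

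$$P_s\sum_{k\ge0}\frac{(-s)^k\mathbb EZ^k}{k!}\,p^{(k)}=\sum_{k\ge0}\frac{(-s)^k\mathbb EZ^k}{k!}\,(hp)^{(k)}. \tag{6}$$

Write $P^{[k]}$ for the coefficient of $s^k$ in $P_s$, a polynomial in $t$ of degree at most $d$. The terms of order $s^2$ give

$$h'p'=(P^{[2]}-h''/2)\,p.$$

Since $V$ has infinite support, $p$ is nonzero on some open interval free of zeros of $h'$. On that interval $p$ is a positive smooth function, and $\ell=p'/p$ is rational. So are $\ell_k=p^{(k)}/p$, which satisfy $\ell_0=1$ and $\ell_{k+1}=\ell_k'+\ell\ell_k$. Leibniz's rule turns (6) into

$$P_s-h=\sum_{j=1}^\nu\frac{(-s)^jh^{(j)}}{j!}\,\frac{S_j}{S_0},\qquad S_j=\sum_{k\ge0}\frac{(-s)^k\mathbb EZ^{j+k}}{k!}\,\ell_k. \tag{7}$$

Each coefficient in $s$ is an identity between rational functions of $t$. We may therefore let $t\to\infty$, whatever the support of $V$.

### C.3 The Scaled Shock Is Normal

Suppose first that $\ell$ is bounded at infinity. Then so is every $\ell_k$, and (7) shows that $P^{[k]}$ has degree below $\nu$ for all $k\ge1$. Since the coefficients of $P_s$ are rational in $s$, we have $P_s(t)=at^\nu+a_1(s)t^{\nu-1}+\cdots$ with a fixed $a\neq0$.

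On polynomials of degree at most $\nu$, the $L^2(V)$ norm is equivalent to the coefficient norm. Condition on $Z$ and use the coefficient of $V^{\nu-1}$ in $P_s(V+sZ)$. For some $c>0$, (5) gives

$$\mathbb Eh(V)^2\ge\mathbb EP_s(V+sZ)^2\ge c\,\mathbb E\{\nu asZ+a_1(s)\}^2\ge c\,\nu^2a^2s^2 .$$

This fails for large $s$.

Hence $\ell\sim ct^e$ with $c\ne0$ and an integer $e\ge1$, and by induction $\ell_k\sim(ct^e)^k$. The coefficient of $s^k$ in $S_j/S_0$ is a linear combination of products of the $\ell_i$ whose indices sum to $k$. It therefore equals $a_{jk}(-ct^e)^k+o(t^{ek})$, where

$$\sum_ka_{jk}\omega^k=\mathbb E(Z^je^{\omega Z})/\mathbb Ee^{\omega Z}.$$

In particular $a_{1,k-1}=\kappa_k(Z)/(k-1)!$, where $\kappa_k$ is the $k$th cumulant.

The $j$th term of (7) contributes $O(t^{\nu-j+e(k-j)})$ to $P^{[k]}$. If $\kappa_k(Z)\ne0$, the term $j=1$ dominates, and $P^{[k]}$ has degree exactly $\nu-1+e(k-1)$. This degree cannot exceed $d$, so $\kappa_k(Z)=0$ for $k>d+1$. By Marcinkiewicz's theorem, $Z$ is normal.

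### C.4 The Unscaled Shock Is Normal

Let $\phi_v$ be the $\mathcal N(0,v)$ density. For $v>0$, put $p_v(t)=\mathbb E\phi_v(t-V)$ and $w_v(t)=\mathbb E\{h(V)\phi_v(t-V)\}$. Both solve the heat equation $\partial_v=\frac12\partial_t^2$. By (5), $w_v=Pp_v$ with $P=P_{\sqrt v}$. Substitution gives

$$P'\,p_v'=(\partial_vP-P''/2)\,p_v .$$

The function $p_1$ is entire, with $|p_1(t)|\le e^{(\operatorname{Im}t)^2/2}$. By the last display, its zeros are among the finitely many zeros of $P_1'$. They are nonreal and come in conjugate pairs. Hadamard's theorem and integrability show that $p_1$ is a polynomial of even degree $r$ times a normal density $\phi_{u_1}(t-t_0)$. Then $w_1$ is a polynomial of degree $N>r$ times the same density.

For $v\ge1$ put $u=u_1+v-1$. Convolving with $\phi_{v-1}$ gives

$$p_v=\sum_{k\le r}c_k(-\partial_t)^k\phi_u(t-t_0),\qquad w_v=\sum_{k\le N}\bar c_k(-\partial_t)^k\phi_u(t-t_0),$$

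with constants that do not depend on $v$ and with $c_r\bar c_N\ne0$. Now $(-\partial_t)^k\phi_u(t)=u^{-k/2}\mathrm{He}_k(t/\sqrt u)\,\phi_u(t)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. Since $w_v=Pp_v$,

$$\sum_{k\le r}\frac{c_k}{c_r}u^{(r-k)/2}\mathrm{He}_k\quad\text{divides}\quad\sum_{k\le N}\frac{\bar c_k}{\bar c_N}u^{(N-k)/2}\mathrm{He}_k$$

for all $u\ge u_1$. The divisor is monic, so the remainder is a polynomial in $\sqrt u$, and it must vanish identically. Setting $u=0$ shows that $\mathrm{He}_r$ divides $\mathrm{He}_N$.

We claim that this forces $r=0$. The argument is in the spirit of Schur (1931). Suppose that $r\ge2$ and $\mathrm{He}_N=R\,\mathrm{He}_r$, so that $R$ has integer coefficients. The equation $\mathrm{He}_k''-z\mathrm{He}_k'+k\mathrm{He}_k=0$ gives

$$2R'\,\mathrm{He}_r'=-\mathrm{He}_r\,\{R''-zR'+(N-r)R\}.$$

The zeros of $\mathrm{He}_r$ are simple, so $\mathrm{He}_r$ divides $R'\ne0$. Hence $N\ge2r+1$. By Sylvester's theorem, a prime $\mathfrak p>r$ divides one of $N-r+1,\dots,N$. This prime is odd, and the residue $N_0$ of $N$ modulo $\mathfrak p$ is less than $r$.

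The coefficient of $z^{N-2j}$ in $\mathrm{He}_N$ is $\pm\binom N{2j}(2j-1)!!$. The binomial factor is divisible by $\mathfrak p$ when $N_0<2j<\mathfrak p$, and the double factorial is divisible by $\mathfrak p$ when $2j>\mathfrak p$. Modulo $\mathfrak p$, then, $\mathrm{He}_N$ is $z^{N-N_0}$ times a monic polynomial of degree $N_0$. But $\mathrm{He}_r(0)=\pm(r-1)!!$ is not divisible by $\mathfrak p$. So $\mathrm{He}_r$ must divide that polynomial of degree $N_0<r$, which is impossible.

Thus $r=0$ and $V+Z$ is normal. By Cramér's theorem, $V$ is normal. ∎

## D Proofs of Propositions 2 and 4

### D.1 Two Lemmas

The first lemma is a conditional form of the cumulant expansion used in Stein's method (Barbour, 1986).

**Lemma 3** *Let Assumptions 1, 2 and 4 hold with $m=0$ and $h_j=0$ for $j>q$. There are constants $\lambda_{jr}$ such that, for every polynomial $\psi$,*

$$\mathbb E\{Y\psi(T)\mid X\}=\mathbb E\{f(T,X)\psi(T)\mid X\}+\sum_{j=0}^q\sum_{r\ge1}\lambda_{jr}\,\mathbb E\{\mathcal D_{jr}\psi(T)\mid X\}. \tag{8}$$

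*Terms with $r>\max(d,\deg\psi)$ vanish.*

**Proof.** Write $\mathbb E\{h_j(V)e^{\omega V}\}/M_0(\omega)=\sum_{r\ge1}\gamma_{jr}\omega^r$. Since $V$ is independent of $(X,Z)$,

$$\mathbb E\{h_j(V)e^{\omega T}\mid X\}=\Big(\sum_{r\geq1}\gamma_{jr}\omega^r\Big)\mathbb E(e^{\omega T}\mid X).$$

Comparing coefficients and using linearity,

$$\mathbb E\{h_j(V)T^j\psi(T)\mid X\}=\sum_{r\geq1}\gamma_{jr}\,\mathbb E\{(t^j\psi)^{(r)}(T)\mid X\}.$$

For $r\geq 1$, Leibniz's rule and $\sum_i\binom ri(-1)^{r-i}=0$ give

$$(t^j\psi)^{(r)}=\sum_{i\le\min(j,r-1)}\binom ri\frac{j!}{(j-i)!}\,\mathcal D_{j-i,r-i}\psi .$$

Collecting terms proves (8). ∎

**Lemma 4** *Take any setting of Proposition 2, with $q=d$ in (a) and $q=0$ otherwise, and suppose that $T$ given $X$ is not almost surely normal. Suppose that constants $\lambda_{jr}$ and polynomials $Q_x$ of degree at most $d$ satisfy*

$$\sum_{j=0}^q\sum_{r\ge1}\lambda_{jr}\,\mathbb E\{T^j\psi^{(r)}(T)\mid x\}=\mathbb E\{Q_x(T)\psi(T)\mid x\} \tag{9}$$

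*for almost every $x$ and all polynomials $\psi$. Then every $\lambda_{jr}$ is zero.*

**Proof.** Let $\Lambda_j=\sum_{r\ge1}\lambda_{jr}\omega^r$, a formal series. Apply (9) to $\psi=(t-g)^k\omega^k/k!$ and sum over $k$:

$$\sum_{j\le q}\Lambda_j\,(g+D)^jM_s=Q_x(g+D)M_s\in\mathcal S_s. \tag{10}$$

Suppose that some $\Lambda_j$ is nonzero, and let $j^*$ be the largest such index. We show that $V$ and $Z$ are normal, which is a contradiction.

In setting (a), continuation extends the membership in (10) to all real $(g,s)$. The coefficient of $g^{j^*}$ gives $\Lambda_{j^*}M_s\in\mathcal S_s$, and Lemma 2 applies. In setting (b), $\Lambda_0M_s\in\mathcal S_s$ for infinitely many $s$, and Lemma 2 applies again.

In setting (c), (10) reads $\Lambda_0=Q_x(g)+Q_x'\,D\log M_s$, where $Q_x'$ is a scalar. Hence $(k-1)!\,\lambda_{0,k-1}=Q_x'\,\kappa_k(A_s)$ for $k\ge2$. Since $\Lambda_0\ne0$, we have $Q'_x\neq0$ and $\lambda_{01}\ne0$. So for each $k\ge3$ there is a constant $c_k$ with

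$$\kappa_k(V)+s^k\kappa_k(Z)=c_k(\operatorname{Var}V+s^2)$$

at three or more values $s\ge0$. By Descartes' rule of signs, a nonzero combination of $1$, $s^2$ and $s^k$ has at most two nonnegative roots. Thus $\kappa_k(Z)=c_k=\kappa_k(V)=0$ for all $k\geq3$. ∎

### D.2 Proof of Proposition 2

Suppose that $T$ given $X$ is not almost surely normal. Take two structures with the same observed law, where by Lemma 1 we may assume $m=\widetilde m=0$. The difference of their identities (8) has the form (9), after the undifferentiated part of each $\mathcal D_{jr}$ is absorbed into $Q_x$. Lemma 4 shows that the two structures have the same $\lambda$. Then $\mathbb E\{\Delta f(T,X)\psi(T)\mid X\}=0$ for all $\psi$. Since $T$ given $X$ has infinite support, $\Delta f=0$.

Conversely, suppose that $T$ given $X$ is almost surely normal. In each setting $s(X)>0$ with positive probability, so $V$ and $Z$ are normal by Cramér's theorem. For a constant $a$, let $Y(t)=aV$. This structure has $\theta=0$ and regression

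$$\mathbb E(Y\mid T,X)=\widetilde f(T,X),\qquad\widetilde f(t,x)=a\operatorname{Var}(V)\,\{t-g(x)\}/\sigma^2(x).$$

Draw $e$ from the conditional law of $Y-\widetilde f(T,X)$ given $(T,X)$, conditionally independently of $(V,Z)$. The structure $\widetilde Y(t)=\widetilde f(t,X)+e$ has every $h_j=0$ and the same observed law. Its average effect is $a\operatorname{Var}(V)\,\mathbb E\{1/\sigma^2(X)\}$, which can be any real number. ∎

### D.3 Proof of Proposition 4

*(i)* Let $\mathbf f=(f_0,\dots,f_d,0,\dots,0)^\top$. Lemma 3 says that $y=H\mathbf f+C\lambda$. Since $\mathbb E\{\pi(T)U^\top\mid X\}=C$, this is the stated regression. From $\Omega H\mathbf f=0$ we get $J=G\lambda$. Also $\theta=\mathbb E(b^\top H\mathbf f)=\theta_0-B^\top\lambda$.

*(ii)* The matrix $\Omega=\Omega H\Omega$ is positive semidefinite. Its kernel consists of the vectors $Hv$ with $v$ supported on the first $d+1$ coordinates. Hence the kernel $\mathcal N_L$ of $G$ consists of the arrays $(\lambda_{jr})_{r\le L}$ for which (9) holds, with some $Q_x$, for all $\psi$ of degree at most $L$. Truncation maps $\mathcal N_{L+1}$ into $\mathcal N_L$.

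Projection onto the coordinates with $r\le d$ is injective on $\mathcal N_L$. Indeed, if those coordinates vanish, testing (9) on polynomials of degree at most $d$ gives $Q_x=0$. If $r$ is then the least index with some $\lambda_{jr}\ne0$, the choice $\psi=t^r$ gives

$$\sum_{j\leq q}\lambda_{jr}\,\mathbb E(T^j\mid X)=0\quad\text{almost surely.}$$

This is impossible when $q=0$. It is also impossible in setting (a), because $\mathbb E(T^j\mid X)$ is a polynomial in $(g,s)$ that is monic of degree $j$ in $g$.

The projections of the $\mathcal N_L$ form a decreasing sequence of subspaces of a finite-dimensional space. If none were zero, some nonzero vector would lie in all of them. Its lifts are unique, hence consistent under truncation, and they would define a nonzero solution of (9) for all $\psi$. This contradicts Lemma 4. So $\mathcal N_L=\{0\}$ for all large $L$. ∎

## E Proof of Proposition 5

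All bounds below are uniform under Assumption 5. Let $\zeta_i$ be $\widehat\zeta_i$ evaluated at the true $\eta$. It has mean $\xi$ and a bounded fourth moment.

The first two derivatives of $F$ are bounded on the compact convex set. By Taylor's theorem, conditional on the training data, both the mean and the second moment of $\widehat\zeta_i-\zeta_i$ are bounded by a constant times $\|\widehat\eta-\eta\|_{L^2}^2$. Applying Markov's and Chebyshev's inequalities in each fold gives

$$\widehat\xi-\xi=\frac1n\sum_i(\zeta_i-\xi)+O_P(\delta_n/\sqrt n)=O_P(n^{-1/2}).$$

If the smallest eigenvalue of $G$ is below $\varepsilon_n/2$, it follows that $I_n=\mathbb R$ with probability tending to one.

Otherwise $\theta=\Theta(\xi)$ by Proposition 4(i). On a ball of radius $\varepsilon_n/4$ about $\xi$, the first and second derivatives of $\Theta$ are $O(\varepsilon_n^{-2})$ and $O(\varepsilon_n^{-3})$. With $\chi_i=\nabla\Theta(\xi)^\top(\zeta_i-\xi)$,

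$$\sqrt n(\widehat\theta-\theta)=n^{-1/2}\sum_i\chi_i+O_P(\delta_n\varepsilon_n^{-2}+n^{-1/2}\varepsilon_n^{-3}),$$

and the remainder is $o_P(1)$.

We next bound $\sigma_\theta^2=\operatorname{Var}\chi_i$ from below. The variable $\chi_i$ is a function of $(T,X)$ plus $Y$ times

$$b^\top\pi(T)-B^\top G^{-1}C^\top\Omega\,\pi(T).$$

These two terms are orthogonal, because $\Omega Hb=0$. Hence $\sigma_\theta^2\ge K^{-1}\mathbb E\{1/\sigma^2(X)\}$, which is bounded away from zero.

Since $\mathbb E|\chi_i|^3=O(\varepsilon_n^{-6})$, the Berry–Esseen error is $O(\varepsilon_n^{-6}n^{-1/2})=o(1)$. The sample variance of the $\chi_i$ is $\sigma_\theta^2+O_P(\varepsilon_n^{-4}n^{-1/2})$. Their sample standard deviation differs from $\widehat\sigma_\theta$ by $O_P(\varepsilon_n^{-2}r_n+\varepsilon_n^{-3}n^{-1/2})$. Thus $\widehat\sigma_\theta/\sigma_\theta\to1$ in probability, and the Wald interval has limiting coverage $1-\alpha$, uniformly in this case. The set $I_n$ contains it.

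Finally, a fixed nonsingular $G$ eventually falls in the second case, and $\widehat G$ passes the threshold with probability tending to one. ∎
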